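# CONSISTENCY WITHOUT CAUSAL ORDERING: THE BOOLEAN EXCEPTION IN NETWORKS OF SYMMETRIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint is symmetric if it can be solved for any one of its variables, whatever the values of the others. Dechter and Pearl showed that symmetric constraints placed on certain topologies, called WEBs, can be ordered causally and therefore have a solution. We ask which other topologies guarantee a solution for every choice of symmetric constraints. If all domains have at least three values, there are none. If all domains are Boolean, there are many, and recognizing them is coNEXP-complete. When each Boolean constraint involves at most three variables, recognition is $\Pi_2^p$-complete, and finding the guaranteed solution is as hard as any total NP search problem, including factoring.

## 1. Introduction

Some systems of constraints are known to be consistent before anyone has examined the constraints. Suppose that one law relates the variables $A,B,C$, that a second relates $B,C,D$, and that each can be solved for any one of its variables. We may choose $A$ and $B$ freely, let the first law supply $C$, and let the second supply $D$. Constraints of this kind are called **symmetric** in [Dechter and Pearl, 1991]; linear equations and propositional clauses are examples. That paper identifies the topologies, called **WEBs**, on which the argument succeeds. On a WEB, symmetric constraints can be arranged as a causal theory, and a solution is obtained without search.

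This paper asks the converse question. *If the topology of a network guarantees that symmetric constraints are consistent, must the reason be a causal ordering?* We call a topology with this guarantee **safe**.

The answer depends on the domains. When every variable has at least three values, the safe topologies are exactly the WEBs (Section 3). For Boolean variables this is false. Any three symmetric constraints on $ABZ$, $BCZ$ and $CAZ$ have a common solution, although no variable can be left for one constraint alone to determine. One might hope to accommodate such cases by a modest extension of the WEB test. Our main result rules this out: deciding the safety of a Boolean topology is coNEXP-complete, so no polynomial test exists. With at most three variables per constraint the problem is $\Pi_2^p$-complete, and every total NP search problem reduces to finding a solution on a safe topology (Section 5).

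The obstacle to proving these results is that a reduction controls only the topology. It cannot choose the constraints, declare outputs, or say which value of a variable means "true". We use two devices. The first is a topology of ternary constraints that is able to compute AND, and that accepts every input no matter which symmetric constraints are placed on it (Section 4). The second is to read a truth value as the *difference* between two runs of a network, which does not depend on how values are named.

Several earlier results are related. Acyclic database schemes are characterized by a consistency guarantee of another kind, namely that pairwise consistent relations are globally consistent [Beeri et al., 1983]. Our non-Boolean characterization is a short adaptation of the parity contradictions of [Tseitin, 1968], which are put to similar use in [Atserias and Kolaitis, 2021]. Symmetric constraints in which the completing value is unique have been studied on random instances [Connamacher and Molloy, 2012]. Karve and Hirani [2021] study the analogue of safety for clauses alone. It is polynomial for clauses of size two, and they give reduction rules and obstructions for size three.

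The closest complexity results known to us are the $\Pi_2^p$-completeness of graph choosability [Erdős et al., 1980] and the NEXP-completeness of deciding whether a signed digraph is the interaction graph of a Boolean network without fixed points [Bridoux et al., 2022]. In the latter problem the input prescribes the output of each mechanism and the sign of each influence. In ours it prescribes neither.

## 2. Definitions and Preliminaries: Symmetric Constraints and Safe Schemes

Every variable has a finite domain with at least two values. A **Boolean** variable has domain $\{0,1\}$. Sums of Boolean quantities are taken modulo 2.

**Definition 1 (Scheme):** A **scheme** $H$ is a finite family of distinct nonempty sets of variables, called **components**. Its **arity** is the size of its largest component. The **degree** of a variable is the number of components containing it, and the degree of $H$ is the largest degree of a variable. A scheme is Boolean if all its variables are.

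**Definition 2 (Symmetric constraints and safety):** A constraint $C$ on a set $S$ is **symmetric** if, for each $X\in S$, every assignment to $S-\{X\}$ extends to a tuple of $C$. In this paper a **specification** of $H$ always means a choice of one symmetric constraint for each component. $H$ is **safe** if every specification of $H$ has a solution.

Symmetry is Definition 11 of [Dechter and Pearl, 1991]; it does not mean invariance under permutations. A Boolean constraint is symmetric exactly when no two forbidden tuples differ in a single position.

**Definition 3 (WEBs and causal orderings):** A variable is **lonely** in a family of components if it belongs to exactly one of them. $H$ is a **WEB** if every nonempty subfamily has a lonely variable. A specification is **causal**, or backtrack-free, along $X_1,\dots,X_n$ if, for $0\le i<n$, every solution of the constraints lying within $\{X_1,\dots,X_i\}$ extends to a solution of those lying within $\{X_1,\dots,X_{i+1}\}$.

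WEBs are recognized in polynomial time by repeatedly deleting a component that has a lonely variable. This is procedure *build-dag-3* of [Dechter and Pearl, 1991].

Equivalently, $H$ is a WEB if and only if the variables can be ordered so that distinct components have distinct last variables. To obtain such an ordering, put the lonely variables used by the procedure at the end, in reverse order of use. Conversely, given such an ordering, the latest variable of any nonempty subfamily is lonely in it.

We first observe that a guarantee of *causal ordering* does not depend on the domains.

**Theorem 1:** $H$ is a WEB if and only if every specification of $H$ is causal along some ordering. In particular, every WEB is safe.

**Proof:** The forward direction is due to Dechter and Pearl. When last variables are distinct, each new variable completes at most one component, and symmetry supplies a value for it.

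For the converse, choose for each variable $X$ a map $h_X$ of its domain onto $\{0,1\}$, and consider the symmetric constraints
$$\sum_{X\in S}h_X(X)=e_S\qquad(S\in H).$$
If the incidence vectors of the components were linearly dependent modulo 2, some choice of the $e_S$ would leave no solution, and that specification would not be causal. Hence they are independent.

Take all $e_S=0$ and a causal ordering for this specification. Suppose distinct components $S,S'$ have the same last variable $X_i$. By independence, we can assign $X_1,\dots,X_{i-1}$ so as to satisfy the constraints lying within these variables, together with $\sum_{X\in S\triangle S'}h_X(X)=1$. No value of $X_i$ then satisfies the constraints on both $S$ and $S'$, a contradiction. Thus last variables are distinct. □

## 3. Relating Safety to Causal Ordering

We begin with a way of placing a contradiction on a scheme.

**Lemma 1:** Suppose $H$ has a nonempty subfamily $F$ in which no variable is lonely and every Boolean variable has even degree. Then $H$ is not safe.

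**Proof:** For each variable $X$ occurring in $F$, divide the components of $F$ containing $X$ into pairs, plus one triple if their number is odd. We attach to each such component $S$ a nonconstant function $h_{X,S}$ from the domain of $X$ to $\{0,1\}$. The members of a pair receive the same function. If there is a triple, then $X$ has at least three values; choose two of them, $a$ and $b$, and use the indicators of $\{a\}$, $\{b\}$ and $\{a,b\}$. In all cases $\sum_S h_{X,S}=0$.

On each $S\in F$ impose $\sum_{X\in S}h_{X,S}(X)=e_S$, with exactly one $e_S$ equal to 1. These constraints are symmetric, and their sum reads $0=1$. On the remaining components allow all tuples. □

**Theorem 2:** Suppose that either

(a) every Boolean variable of $H$ has degree at most two (as holds, in particular, when all domains have at least three values), or

(b) $H$ has arity at most two.

Then $H$ is safe if and only if it is a WEB.

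**Proof:** WEBs are safe by Theorem 1. If $H$ is not a WEB, let $F$ be a nonempty subfamily without lonely variables. In case (a), Lemma 1 applies to $F$.

In case (b), let $F$ have $m$ components on $v$ variables. Counting incidences gives $2v\le\sum_{S\in F}|S|\le 2m$. If $v=m$, all degrees in $F$ equal two. If $v<m$, the incidence vectors are dependent modulo 2. Either way, some nonempty subfamily has only even degrees, and Lemma 1 applies. □

We next show that one Boolean variable of degree three can destroy this equivalence. Let $T$ be a set of variables of degree two. Regard each as an edge joining the two components that contain it. We say that $T$ **braces** $H$ if the resulting multigraph on all the components has at least two nodes, is connected, and remains connected after any one node is deleted. The next proof uses a spanning-tree argument familiar from list coloring [Erdős et al., 1980].

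**Lemma 2:** Let $T$ brace a Boolean scheme, and fix a specification. Let $u,u'$ be assignments to the variables outside $T$, neither of which extends to a solution. If they differ in at most one variable of each component, then the number of components on which they differ is even.

**Proof:** Fix a component $S$. Substituting $u$ in its constraint leaves a symmetric constraint $C_S$ on the nonempty set $T_S=S\cap T$. Let $E_S$ consist of the assignments to $T_S$ that, together with $u$, extend to satisfy all constraints other than that of $S$.

We claim that $E_S$ is symmetric too. Take $t\in T_S$, fix the other variables of $T_S$, and let $S'$ be the second component containing $t$. Choose a spanning tree of the multigraph with $S$ deleted, rooted at $S'$. Assign arbitrarily the variables of $T$ that are in neither the tree nor $T_S$. Proceeding from the leaves, satisfy each nonroot component by choosing the variable that joins it to its parent. Finally, satisfy $S'$ by choosing $t$. This proves the claim.

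Since $u$ does not extend to a solution, $C_S$ and $E_S$ are disjoint. Each contains an endpoint of every edge of the cube $\{0,1\}^{T_S}$, so each contains exactly one. Consequently $C_S$ is an equation
$$\sum_{t\in T_S}t=g_S(u).$$
Moreover, $\sum_S g_S(u)=1$. Otherwise the equation of a component $S$ would be the sum of the other equations, which are jointly satisfiable because $E_S$ is nonempty. The same conclusions hold for $u'$.

If $u,u'$ agree on $S$, then $g_S(u)=g_S(u')$. If they differ in one variable of $S$, then $g_S(u)\ne g_S(u')$, since otherwise two forbidden tuples would differ only in that variable. As both sums equal 1, the second case occurs an even number of times. □

**Theorem 3:** A Boolean scheme that is braced by its variables of degree two is safe if and only if some variable has odd degree.

**Proof:** If all degrees are even, apply Lemma 1. If $X$ has odd degree and some specification has no solution, two assignments differing only in $X$ contradict Lemma 2. □

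**Example 1:** The Boolean scheme $\{ABZ,BCZ,CAZ\}$ is braced by $\{A,B,C\}$, and $Z$ has degree three. It is therefore safe. It has no lonely variable, so it is not a WEB. Giving $Z$ a third value makes it unsafe, by Theorem 2.

## 4. Assembling Gates from Symmetric Constraints

All variables are Boolean from here on. We construct schemes with two properties: *some* specification makes them behave as we wish, and *every* specification leaves us a certain amount of freedom.

**Definition 4 (Gadget):** A **gadget** is a scheme in which some variables are designated as **terminals** and the rest are **internal**. A specification **admits** an assignment to the terminals if that assignment extends to a solution of the gadget. Otherwise it **excludes** the assignment.

Whenever gadgets are combined, each receives fresh internal variables. Every component constructed below contains an internal variable, so different gadgets never share a component.

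The **ring** on $k\ge2$ terminals $v_1,\dots,v_k$ has components $\{v_i,t_i,t_{i+1}\}$ for $1\le i\le k$, where $t_{k+1}=t_1$.

**Lemma 3:** For every specification of a ring there is an $e$ such that all solutions of $v_1+\dots+v_k=e$ are admitted. For each $e$, some specification admits exactly these assignments.

**Proof:** The variables $t_i$ brace the ring. By Lemma 2, any two excluded assignments have the same parity, which proves the first assertion. For the second, impose $v_i+t_i+t_{i+1}=e_i$ with $\sum_i e_i=e$. □

Our next gadget can exclude one combination of values of given linear forms, but never two. A **form** is a sum of one or more distinct terminals.

**Definition 5 (Veto):** Given forms $L_1,\dots,L_k$ with $k\ge1$, the **veto** $V[L_1,\dots,L_k]$ uses new variables $p_j,q_j,s_j$ and consists of:

1. the component $\{p_j,q_j,s_j\}$, for each $j$;
2. a ring on $p_j$, $s_j$ and the variables of $L_j$, for each $j$;
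3. one ring on $q_1,s_1,\dots,q_k,s_k$.

It has arity three, and its size is linear in the total length of the forms.

**Lemma 4:** For every specification of $V[L_1,\dots,L_k]$ there is a **pattern** $\pi\in\{0,1\}^k$ such that all assignments with $(L_1,\dots,L_k)\ne\pi$ are admitted. For each $\pi$, some specification admits exactly these assignments.

**Proof:** By Lemma 3, there are constants $e_j,e$ such that the rings admit every assignment satisfying
$$p_j+s_j=L_j+e_j\quad(1\le j\le k),\qquad\sum_j(q_j+s_j)=e.\tag{1}$$

Give the triple $(p_j,q_j,s_j)$ the *label* $(p_j+s_j,\;q_j+s_j)$. Each label belongs to two complementary triples. Call a label *dead* if both are forbidden by the constraint on $\{p_j,q_j,s_j\}$. This constraint has at most one dead label. Indeed, triples with different labels are at distance one or two, so the first is adjacent either to the second or to its complement. Let $(\lambda_j,\mu_j)$ be the dead label, or an arbitrary label if none is dead. Put $\pi_j=\lambda_j+e_j$.

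Suppose $L_i\ne\pi_i$ for some $i$. We choose labels satisfying (1). Their first coordinates are prescribed, and the first coordinate of the $i$th label differs from $\lambda_i$. For $j\ne i$ take the second coordinate to be $\mu_j+1$. Then choose the second coordinate of the $i$th label to satisfy the last equation. No chosen label is dead, so each is carried by an allowed triple. The assignment is therefore admitted.

For the second assertion, let the rings enforce (1) with $e_j=\pi_j$ and $e=k+1$ modulo 2, and forbid just $000$ and $111$ on each triple. The dead labels are $(0,0)$, so the preceding argument admits every assignment with $(L_1,\dots,L_k)\ne\pi$. If instead $L_j=\pi_j$ for all $j$, then $p_j+s_j=0$, which forces $q_j+s_j=1$ for all $j$. This violates the last equation of (1). □

We say that an assignment **escapes** a veto if one of the forms differs from its entry in the pattern.

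**Definition 6 (Gate):** A gadget with input terminals $a_1,\dots,a_k$ and output terminal $c$ is a **gate for** a function $f$ if:

(i) under every specification, every input assignment is admitted together with at least one value of $c$;

(ii) some specification admits exactly the assignments with $c=f(a_1,\dots,a_k)$.

By Lemma 4, the vetoes $V[c]$, $V[c+a]$ and $V[c+a+b]$ are gates for the constants, the identity and the sum, respectively. The central construction is a nonlinear gate of arity three.

**Lemma 5:** There is a gate of arity three for $c=ab$.

**Proof:** Introduce internal variables $a',b',c',t,t'$ and combine nine vetoes:
$$\begin{aligned}
V_1&=V[a',\,c], & V_2&=V[a',\,b'+c],\\
V_3&=V[a',\,c'], & V_4&=V[a',\,b'+c'],\\
V_5&=V[a+a',\,t,\,t'], & V_6&=V[b+b',\,t,\,t'],
\end{aligned}$$
and three copies $V_7,V_8,V_9$ of $V[c+c',\,t,\,t']$. The idea is to compute the product twice on private copies of the inputs, and to tie the copies to the real inputs only when the two results agree.

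For (ii), give $V_1,V_3$ the pattern $(0,1)$ and $V_2,V_4$ the pattern $(1,1)$. These say exactly that $c=c'=a'b'$. Give $V_7,V_8,V_9$ the patterns $(0,0,1)$, $(0,1,0)$ and $(0,1,1)$. Since $c+c'=0$, they say that $t=t'=0$. Finally, give $V_5,V_6$ the pattern $(1,0,0)$. They now say that $a'=a$ and $b'=b$. The admitted relation is $c=ab$.

For (i), fix any nine patterns and any values of $a,b$. We must escape all nine vetoes. There are two cases.

*Case 1: The patterns of $V_1,V_2$ have different first entries, and so do those of $V_3,V_4$.* Choose $a',b'$ to escape $V_5,V_6$ through their first forms. The value of $a'$ escapes one of $V_1,V_2$; choose $c$ to escape the other. Deal with $V_3,V_4$ in the same way, using $c'$. Three vetoes remain, and $(t,t')$ has four possible values, so one of them escapes all three.

*Case 2: One of these two pairs has equal first entries.* Interchanging $c$ and $c'$ interchanges the pairs and preserves the other forms, and both variables are ours to choose. We may thus assume that the pair is $V_1,V_2$. Choose $a'$ to escape both. Choose $c'$ to escape $V_3$, and then $b'$ to escape $V_4$. At least two of the patterns of $V_7,V_8,V_9$ have the same first entry; choose $c$ so that $c+c'$ differs from it. At most three of $V_5,\dots,V_9$ remain, and a choice of $(t,t')$ escapes them. □

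Properties (i) and (ii) are preserved when gates are wired into an acyclic circuit, since outputs can be chosen in order. Every Boolean function is built from constants, sums and products. Hence **every Boolean function has a gate of arity three**.

If large components are permitted, a single small gadget serves for all functions at once.

**Lemma 6:** The **blank gate**, with components $\{a_1,\dots,a_k,t\}$ and $\{a_1,\dots,a_k,t,c\}$, is a gate for every function $f(a_1,\dots,a_k)$.

**Proof:** For (i), satisfy the first constraint by choosing $t$ and the second by choosing $c$.

For (ii), let the first constraint be $t=\sum_i a_i$. Let the second forbid exactly the tuples with $t=\sum_i a_i$ and $c\ne f(a_1,\dots,a_k)$. Changing one position of a forbidden tuple falsifies one of these two conditions, so the second constraint is symmetric. Together the two constraints admit exactly $c=f(a_1,\dots,a_k)$. □

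Finally, large degrees can be eliminated.

**Lemma 7:** Let $H'$ arise from $H$ by giving each occurrence of a variable its own copy, and joining the copies of each variable in a path of two-element components. Then $H'$ has degree at most three, and it is safe if and only if $H$ is. Every specification of $H$ lifts to a specification of $H'$ with the same solutions, up to copying.

**Proof:** The degree bound is immediate. To lift a specification, place equalities on the new components. Thus safety of $H'$ implies safety of $H$.

Conversely, suppose $H$ is safe, and take a specification of $H'$. A symmetric constraint on two Boolean variables contains the relation $=$ or the relation $\ne$. Shrink each constraint on a new component to such a relation. Each copy of $X$ can then be written as $X$ or $X+1$. Substitution gives a specification of $H$, and any solution of it yields a solution on $H'$. □

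## 5. Recognizing and Solving Safe Schemes

On WEBs it is easy both to verify the guarantee of consistency and to obtain the promised solution. We consider these two tasks for Boolean schemes in general. All completeness statements refer to polynomial-time many-one reductions.

**Task 1 (recognition):** Given a Boolean scheme, as a list of components, decide whether it is safe.

**Theorem 4:** Task 1 is coNEXP-complete. For every fixed $k\ge3$, its restriction to arity at most $k$ is $\Pi_2^p$-complete. Both statements remain true for schemes of degree at most three.

By Theorem 2, the task becomes polynomial if either the arity or the degree is at most two.

We reduce from **dependency quantified formulas**,
$$\Phi=\exists f_1\cdots\exists f_m\ \forall x_1\cdots\forall x_n\ \ \varphi\big(x,f_1(x_{I_1}),\dots,f_m(x_{I_m})\big).$$
Here $\varphi(x,y)$ is a Boolean circuit of fan-in at most two, the sets $I_j\subseteq\{1,\dots,n\}$ are given, and $f_j$ ranges over Boolean functions of the variables indexed by $I_j$. Deciding the truth of $\Phi$ is NEXP-complete [Peterson et al., 2001]. When all $I_j$ are empty, it is $\Sigma_2^p$-complete [Stockmeyer, 1976].

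Let $W$ be the set of nodes of $\varphi$, including the inputs $x_i$ and $y_j$. Following [Tseitin, 1968], form a set $\psi$ of clauses on $W$, each with one to three literals, stating that every node is evaluated correctly and that the output is 1.

The scheme will have a variable $r$, two separate variables $w$ and $\bar w$ for each $w\in W$, and a variable $z_K$ for each clause $K\in\psi$. We say that $w$ and $\bar w$ *name* the literals $w$ and $\neg w$. All other variables are internal to gadgets.

**Procedure build-scheme $(\Phi)$**

1. For each $i$, add the veto $V[r,x_i]$.
2. For each $j$, add a blank gate with inputs $r,x_{I_j}$ and output $y_j$.
3. For each noninput node $w$, computing a function $g$ of its predecessors, add a gate of arity three for $w=r\cdot g$. Its inputs are $r$ and those predecessors.
4. For each $w\in W$, add the veto $V[r+w+\bar w]$.
5. For each $K\in\psi$, add a gate of arity three, with output $z_K$, for the disjunction of the variables naming the literals of $K$.
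6. Add one veto whose forms are $r+z_K$ for all $K\in\psi$.
7. Return the resulting scheme $H_\Phi$.

The gates of steps 3 and 5 have at most three inputs and come from a fixed finite list, so the procedure takes polynomial time. If all $I_j$ are empty, $H_\Phi$ has arity three.

**Lemma 8:** For any functions $f_1,\dots,f_m$, there is a specification of $H_\Phi$ whose solutions, projected on $x$, are exactly the assignments with $\varphi(x,f_1(x_{I_1}),\dots,f_m(x_{I_m}))=0$.

**Proof:** In step 1 exclude $(r,x_i)=(0,1)$. In step 2 impose $y_j=r\cdot f_j(x_{I_j})$. In step 4 impose $\bar w=w+r$. Let the gates of steps 3 and 5 compute their stated functions, and let step 6 exclude the all-zero pattern.

If $r=0$, steps 1–5 force every $w$, $\bar w$ and $z_K$ to be 0, which step 6 excludes. If $r=1$, they leave $x$ free, evaluate the circuit, and set $z_K$ to the truth value of $K$. Step 6 then excludes precisely the case in which all clauses hold, that is, $\varphi=1$. □

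For the converse we must handle specifications that ignore our intentions. The last veto ensures that, in an inconsistent specification, $r$ can be recovered from the variables of every clause. Treating clauses as decoders recalls reductions in network coding [Lehman and Lehman, 2004].

**Lemma 9:** If some specification of $H_\Phi$ has no solution, then $\Phi$ is true.

**Proof:** Fix such a specification, and let $(\alpha_i,\beta_i)$ be a pattern of the veto $V[r,x_i]$. For each gate of steps 2, 3 and 5, fix a function that selects an admitted output for every input. This is possible by property (i). For each veto of step 4, fix a constant $e_w$ such that $\bar w=w+r+e_w$ is always admitted.

Start with values of $r$ and $x$ such that $(r,x_i)\ne(\alpha_i,\beta_i)$ for all $i$. Evaluate the remaining variables $w$, $\bar w$, $z_K$ by the functions just fixed. Call the result a *run*. Every run is admitted by all gadgets of steps 1–5. Since their internal variables are disjoint and there is no solution, step 6 must exclude it. By Lemma 4,
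$$\text{for each }K,\quad r+z_K\text{ has the same value in all runs.}\tag{2}$$

For each $\xi\in\{0,1\}^n$ define two runs, one with $r=0$ and one with $r=1$, by setting
$$x_i=\begin{cases}\beta_i+1&\text{if }r=\alpha_i,\\ \beta_i+1+\xi_i&\text{if }r\ne\alpha_i.\end{cases}$$
Both avoid all the patterns $(\alpha_i,\beta_i)$. Let $\delta_v(\xi)$ be the sum of the values of $v$ in these two runs. The construction and (2) give
$$\delta_{x_i}(\xi)=\xi_i,\qquad\delta_{\bar w}(\xi)=\delta_w(\xi)+1,\qquad\delta_{z_K}(\xi)=1.$$

In each of the two runs, the inputs to the gate of $y_j$ depend only on $\xi_{I_j}$. We may therefore define $f_j(\xi_{I_j})=\delta_{y_j}(\xi)$.

Now consider a clause $K$. The variable $z_K$ differs between the two runs and is a fixed function of the variables naming the literals of $K$, so one of these differs too. Thus either $w$ is a literal of $K$ and $\delta_w(\xi)=1$, or $\neg w$ is a literal of $K$ and $\delta_w(\xi)=0$. The assignment $w\mapsto\delta_w(\xi)$ therefore satisfies all of $\psi$. It follows that $\varphi(\xi,f_1(\xi_{I_1}),\dots,f_m(\xi_{I_m}))=1$ for every $\xi$. □

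**Proof of Theorem 4:** By Lemmas 8 and 9, $H_\Phi$ is safe if and only if $\Phi$ is false. This gives both hardness statements. Lemma 7 lowers the degree to three without raising the arity.

To verify that a scheme is unsafe, guess the tables of a specification, check their symmetry, and check that every assignment violates a constraint. This takes nondeterministic exponential time. For bounded arity the tables have polynomial size, and the same description places unsafety in $\Sigma_2^p$. □

**Corollary:** For Boolean schemes of unrestricted arity, safety cannot be decided in polynomial time. Nor do all unsafe schemes have certificates of polynomial size that can be checked in polynomial time.

**Proof:** Either possibility would give NP = NEXP, contrary to the nondeterministic time hierarchy theorem [Cook, 1973]. □

One may still hope that, once a scheme is known to be safe, its specifications are easy to solve.

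**Task 2 (solution):** Given a specification of a safe Boolean scheme, find a solution.

A **total NP search problem** [Megiddo and Papadimitriou, 1991] is given by a polynomial-time predicate $R$ and a polynomial $p$ such that every string $y$ has a witness $x$ with $R(y,x)$. By padding, we take witnesses to have length exactly $p(|y|)$. The problem is to find a witness.

**Theorem 5:** For every total NP search problem there are safe Boolean schemes $H_1,H_2,\dots$, of arity and degree at most three, with the following properties. $H_m$ can be constructed in time polynomial in $m$. From any $y\in\{0,1\}^m$ one can construct, in polynomial time, a specification of $H_m$ in whose every solution designated variables spell a witness for $y$.

**Proof:** Construct a circuit $\varphi(x,y)$ for the negation of $R(y,x)$ with $|y|=m$ and $|x|=p(m)$, and take all $I_j$ empty. The formula $\Phi$ asserts that some $y$ has no witness, so it is false. By Lemma 9, $H_\Phi$ is safe.

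Given $y$, apply Lemma 8 with the constants $f_j$ equal to the bits of $y$. The required tables have bounded size and are given explicitly by the constructions of Section 4. In every solution, $x$ is a witness for $y$. Applying Lemma 7 yields $H_m$ and its specification. □

**Example 2:** Finding the prime factorization of an integer is a total NP search problem. A polynomial algorithm for Task 2, even for arity and degree at most three, would therefore factor integers in polynomial time.

## 6. Conclusions

We have examined whether causal ordering is the only way in which a topology can ensure the consistency of symmetric constraints. When all domains have at least three values, it is. The test of Dechter and Pearl is then complete: whenever it fails, some symmetric constraints on the same scheme contradict one another. The same holds for arbitrary finite domains when the arity or the degree is at most two.

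Boolean schemes of arity and degree three behave differently. A guarantee of causal ordering still requires a WEB, but a guarantee of consistency can encode an arbitrary true $\forall\exists$ Boolean formula, and the promised solution can be as hard to find as a witness for any total NP search problem. Without a bound on arity, recognizing the guarantee is provably intractable.

Two questions are left unanswered here. Our reductions use parity constraints, so they do not determine the complexity of the clause-only problem of [Karve and Hirani, 2021]. We also do not know whether random Boolean schemes of arity three remain safe beyond the density at which they cease to be WEBs.

## References

[Atserias and Kolaitis, 2021] Atserias, A. and Kolaitis, P.G., "Structure and complexity of bag consistency," in *Proceedings, PODS*, 2021.

[Beeri et al., 1983] Beeri, C., Fagin, R., Maier, D., and Yannakakis, M., "On the desirability of acyclic database schemes," *Journal of the ACM*, Vol. 30, 1983, pp. 479-513.

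[Bridoux et al., 2022] Bridoux, F., Durbec, A., Perrot, K., and Richard, A., "Complexity of fixed point counting problems in Boolean networks," *Journal of Computer and System Sciences*, Vol. 126, 2022.

[Connamacher and Molloy, 2012] Connamacher, H. and Molloy, M., "The satisfiability threshold for a seemingly intractable random constraint satisfaction problem," *SIAM Journal on Discrete Mathematics*, Vol. 26, 2012.

[Cook, 1973] Cook, S.A., "A hierarchy for nondeterministic time complexity," *Journal of Computer and System Sciences*, Vol. 7, 1973, pp. 343-353.

[Dechter and Pearl, 1991] Dechter, R. and Pearl, J., "Directed constraint networks: A relational framework for causal modeling," in *Proceedings, IJCAI-91*, Sydney, 1991.

[Erdős et al., 1980] Erdős, P., Rubin, A.L., and Taylor, H., "Choosability in graphs," *Congressus Numerantium*, Vol. 26, 1980, pp. 125-157.

[Karve and Hirani, 2021] Karve, V. and Hirani, A.N., "GraphSAT – a decision problem connecting satisfiability and graph theory," arXiv:2105.11390, 2021.

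[Lehman and Lehman, 2004] Lehman, A.R. and Lehman, E., "Complexity classification of network information flow problems," in *Proceedings, SODA*, 2004.

[Megiddo and Papadimitriou, 1991] Megiddo, N. and Papadimitriou, C.H., "On total functions, existence theorems and computational complexity," *Theoretical Computer Science*, Vol. 81, 1991, pp. 317-324.

[Peterson et al., 2001] Peterson, G., Reif, J., and Azhar, S., "Lower bounds for multiplayer noncooperative games of incomplete information," *Computers and Mathematics with Applications*, Vol. 41, 2001, pp. 957-992.

[Stockmeyer, 1976] Stockmeyer, L.J., "The polynomial-time hierarchy," *Theoretical Computer Science*, Vol. 3, 1976, pp. 1-22.

[Tseitin, 1968] Tseitin, G.S., "On the complexity of derivation in propositional calculus," in *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.
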